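# Beyond the Cube-Root Rate: Honest Confidence Bands Covering Most Points under Shape Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Confidence bands that may miss a prescribed fraction of points are studied under a shape constraint alone, in Gaussian models with known noise level. For monotone, convex and higher order convex functions of one variable, a local benchmark for the width is identified. At every such function, every honest band is at least a constant times the benchmark wide at most points. Conversely, any estimator can be turned into an honest band whose width is bounded, up to constants, by the benchmark plus a term whose $L_2$ norm is the error of the estimator. One such band needs no smoothness parameter and is honest in finite samples over all monotone functions. Its expected average width is $o(n^{-1/3})$ at each bounded monotone function and $O(n^{-2/5})$ when the second derivative is bounded. The latter rate cannot be improved at any function with positive derivative. For convex functions with four bounded derivatives the rate is $n^{-4/9}$. The construction, and its rate optimality under smoothness, extend to every dimension. For isotonic regression on an arbitrary finite partial order, the smallest honest width at each function is determined up to logarithmic factors and a small change in the coverage tolerance.

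**Keywords:** Average coverage, convex regression, honest confidence band, isotonic regression, local benchmark, noncovered points, partial order.

**AMS 2000 subject classifications:** Primary 62G15; secondary 62G08, 62C20.

## 1 Introduction

An honest confidence band must allow for features of a function that the data cannot reveal. For this reason bands that cover the whole function cannot adapt to its smoothness (Low, 1997; Genovese and Wasserman, 2008).

Two remedies have developed largely separately. The first assumes a shape, such as monotonicity. It needs no quantitative prior information, but its rates are slow. The second, formalized by Cai, Low and Ma (2014), lets the band miss the function on a small set. It permits adaptation, but requires a lower bound on the smoothness and an upper bound on the Lipschitz constant. This paper determines what is possible when only a shape is assumed and a small set may be missed.

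Consider the white noise model
$$dY(t)=f(t)\,dt+\epsilon\,dW(t),\qquad t\in[0,1]^d,\qquad \epsilon=\sigma/\sqrt n, \tag{1}$$
where $\sigma$ is known. Write $\mu$ for Lebesgue measure, $|I|=\mu(I)$, and $\|\cdot\|$ for the $L_2(\mu)$ norm. For a possibly randomized band $CB=[L(t),U(t)]$, let
$$N(CB,f)=\{t:f(t)\notin[L(t),U(t)]\},\qquad w(CB,f)=E_f\int (U-L).$$
Fix $\alpha,\xi\in(0,1)$. We call the band *honest* over a class $\mathcal F$ if
$$\inf_{f\in\mathcal F}P_f\big(\mu(N(CB,f))\le \xi\big)\ge1-\alpha. \tag{2}$$
Our lower bounds use only the average coverage condition
$$\sup_{f\in\mathcal F}E_f\,\mu(N(CB,f))\le\gamma, \tag{3}$$
which follows from (2) with $\gamma=\alpha+\xi$. Condition (3) says that the interval at a uniformly drawn point has coverage at least $1-\gamma$.

For $d=1$ and an integer $k\ge1$, let $\mathcal F_k$ consist of the functions in $L_2$ whose $k$th distributional derivative on $(0,1)$ is a nonnegative measure, denoted by $\nu$. Thus $\mathcal F_1$ is the nondecreasing class and $\mathcal F_2$ is the convex class. For $d>1$, let $\mathcal F_k$ consist of the $L_2$ functions with this property on almost every line parallel to a coordinate axis. Then $\mathcal F_1$ is the isotonic class, and $\mathcal F_2$ contains all square integrable convex functions. No bound on $f$ is imposed.

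### 1.1 The Cube-Root Barrier

Bands with full coverage under shape constraints were constructed by Hengartner and Stark (1995) and Dümbgen (2003), and in several dimensions by Datta, Mukherjee and Sen (2024). Cai, Low and Xia (2013) found, for each monotone or convex function, the order of the shortest expected length of an honest interval at a given point. It is $n^{-1/3}$ wherever a monotone function has a positive derivative. It is $n^{-2/5}$ wherever a convex function has a positive second derivative. Additional smoothness of the true function does not help.

Estimation faces no such barrier. A twice differentiable monotone function can be estimated at the rate $n^{-2/5}$ (Mammen, 1991). Intervals based on smoothed estimators are available (Groeneboom and Jongbloed, 2015), but their coverage relies on the extra smoothness. Bellec (2021) obtained honest Euclidean balls under shape constraints that adapt to piecewise constant or piecewise affine structure.

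Average coverage goes back to Wahba (1983) and Nychka (1988), and Hall and Horowitz (2013) calibrated bands to cover at most points. Cai, Low and Ma (2014) showed that under (2) one can adapt over smoothness $\beta\in[\beta_0,2\beta_0]$, and no further, when $\beta_0>1/4$ and a maximal Lipschitz constant are given. Their work suggests that a shape of order $k$ might play the role of $\beta_0$. A shape class, however, has no radius and contains discontinuous or unbounded functions. Its difficulty also varies from function to function and from point to point, so a local theory is needed.

### 1.2 A Local Benchmark

Let $\mathcal P_k$ be the polynomials of degree less than $k$ in each variable. Put
$$B(t,h)=\{x\in(0,1)^d:\|x-t\|_\infty<h\},\qquad \Delta(f,B)=\inf_{p\in\mathcal P_k}\|f-p\|_{L_\infty(B)}.$$
The benchmark is
$$\tau(f,t)=\inf_{0<h\le1}\max\big\{\Delta(f,B(t,h)),\ \epsilon h^{-d/4}\big\}. \tag{4}$$
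The usual balance of bias and standard deviation has $h^{-d/2}$ in place of $h^{-d/4}$.

When $d=1$, every $f\in\mathcal F_k$ has a $k$th derivative almost everywhere. We show that for almost every $t$,
$$\lim_{n\to\infty}\epsilon^{-\frac{4k}{4k+1}}\,\tau(f,t)=\Big(\frac{2^{1-k}f^{(k)}(t)}{k!}\Big)^{\frac1{4k+1}}. \tag{5}$$
The benchmark is thus typically of order $n^{-2/5}$ under monotonicity and $n^{-4/9}$ under convexity.

Our main result is that in one dimension $\tau(f,t)$ is the price of honesty. It has two parts.

* For every $f\in\mathcal F_k$ and every $n$, a band satisfying (3) has width at least $c\,\tau(f,t)$ outside a set of expected measure $\gamma+\eta$. Here $\eta>0$ is arbitrary and $c$ depends only on $k$ and $\eta$ (Theorem 4).
* Any estimator can be converted into an honest band whose width is at most a constant times $\tau(f,t)$, plus a term controlled in $L_2$ by the error of the estimator (Theorems 1 and 2). This part holds in every dimension.

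For isotonic regression we also obtain a function-by-function result on every finite partial order, up to logarithmic factors (Theorem 6). The cube $B(t,h)$ is then replaced by a ball in a path metric generated by the regression function.

### 1.3 Adaptive Procedure

The construction rests on a reverse inequality. On any cube, the $L_1$ distance from $f\in\mathcal F_k$ to a polynomial in $\mathcal P_k$ is bounded by a fixed number of Legendre coefficients of their difference. We choose the cubes so small that these coefficients need not be individually estimable. A weighted sum of their squares can still be estimated, and this suffices.

With a dyadic regression tree as the initial estimator, the band depends only on $k,\sigma,\alpha$ and $\xi$. For $k\le\beta\le2k$ it attains the optimal rate $n^{-\beta/(2\beta+d)}$ over the $\beta$-Hölder functions in $\mathcal F_k$. In one dimension it beats the cube-root rate at every bounded monotone function, with no smoothness assumption.

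Several ingredients are borrowed. Estimating the loss of a preliminary estimator by a quadratic statistic is the method of adaptive confidence balls (Juditsky and Lambert-Lacroix, 2003; Cai and Low, 2006; Robins and van der Vaart, 2006). The mixture argument for lower bounds is Ingster's (see Ingster and Suslina, 2003). Diakonikolas, Kane and Nikishkin (2015) showed that testing a shape restricted distribution costs the square root of the number of approximating pieces, which gives the same worst case exponents. Local testing rates appear in Valiant and Valiant (2017) and Balakrishnan and Wasserman (2019), and testing over cones in Wei, Wainwright and Guntuboyina (2019). To our knowledge, the bands and the matching local bounds below are new.

### 1.4 Organization of the Paper

Section 2 constructs the band, and Section 3 gives its coverage and width. Section 4 contains the lower bounds. Section 5 treats partial orders. Section 6 discusses limitations, and Section 7 contains the proofs.

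## 2 Construction of the Confidence Band

### 2.1 Legendre Preliminaries

Let $\ell$ be the Legendre polynomial of degree $k$ on $[0,1]$, with unit norm and positive leading coefficient. Let $\Pi$ be the orthogonal projection in $L_2([0,1]^d)$ onto $\mathcal P_k$. Let $\Pi^+$ be the projection onto the span of $\mathcal P_k$ and $\ell(x_1),\dots,\ell(x_d)$. This space has dimension $D=k^d+d$.

For a dyadic cube $I$, let $\Pi_I$ and $\Pi_I^+$ be the projections onto the rescaled spaces, whose elements are set to zero outside $I$. Define
$$c_k=\frac{2^k(k+1)}{\sqrt{2k+1}},\qquad A=\big(1+d\,k^{2d-2}c_k^2\big)^{1/2}.$$

**Lemma 1.** *For every $f\in\mathcal F_k$, $p\in\mathcal P_k$ and dyadic cube $I$,*
$$\int_I|f-p|\le A\,|I|^{1/2}\,\|\Pi_I^+(f-p)\|.$$

### 2.2 A Band For A Given Partition

Let $\mathcal I$ be a finite partition into dyadic cubes. Suppose that on each $I\in\mathcal I$ the function $p$ belongs to $\mathcal P_k$ and the function $w$ equals a constant $w_I>0$. Lemma 1 and the Cauchy–Schwarz inequality give
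$$\int\frac{|f-p|}{w}\le A\sqrt Q,\qquad \int|f-p|\le A\|w\|\sqrt Q,\qquad Q=\sum_{I\in\mathcal I}\frac{\|\Pi_I^+(f-p)\|^2}{w_I^2}. \tag{6}$$
An upper confidence bound on $Q$ therefore yields a band.

The pure noise part of the unbiased estimate of $Q$ has variance of order $\epsilon^4\sum_I w_I^{-4}$. This is bounded, whatever the number of cubes, as soon as $w_I\ge\epsilon|I|^{-1/4}$. That is the origin of the exponent in (4).

### 2.3 A Data-Driven Confidence Band

Adding and subtracting an independent copy of the noise gives two independent observations $Y'$ and $Y''$ from (1), each with noise level $\delta=\sqrt2\,\epsilon$. Let $\tilde f$ be any estimator based on $Y'$ whose realizations are bounded functions. We call it the pilot.

*The partition.* Put $\tau_I=\delta|I|^{-1/4}$. Accept a dyadic cube $I$ if
$$\|(\Pi_I^+-\Pi_I)\tilde f\|\le\tau_I|I|^{1/2}. \tag{7}$$
Since $\tilde f$ is bounded, all sufficiently small cubes are accepted. The maximal accepted cubes therefore form a finite partition $\mathcal I$. On $I\in\mathcal I$ set $p=\Pi_I\tilde f$ and $\hat\tau=\tau_I$.

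*The calibration.* Let $\hat\theta_I$ be the vector of the $D$ coefficients of $Y''-p$ in an orthonormal basis of the range of $\Pi_I^+$. With $K=10D/\alpha$, define
$$\hat Q(r)=\sum_{I\in\mathcal I}\frac{|\hat\theta_I|^2-D\delta^2}{\tau_I^2+r^2},\qquad \hat r=\inf\{r\ge0:\hat Q(r')\le K\text{ for all }r'\ge r\}.$$

*The band.* Finally, set
$$CB=[p-H,\ p+H],\qquad H(t)=\xi^{-1}A\sqrt{2K}\,\big(\hat\tau(t)^2+\hat r^2\big)^{1/2}. \tag{8}$$
We also consider the band of constant width $\overline{CB}=[p-\|H\|,\ p+\|H\|]$.

## 3 Performance of the Confidence Band

### 3.1 Coverage and Width

**Theorem 1.** *For all $n,d,k$, every pilot and every $f\in\mathcal F_k$, with probability at least $1-\alpha$,*
$$\int\frac{|f-p|}{H}\le\xi\qquad\text{and}\qquad\int|f-p|\le\xi\|H\|.$$
*In particular, $CB$ and $\overline{CB}$ are honest over $\mathcal F_k$.*

On the same event, the mass of $f$ outside $\overline{CB}$ is at most $\xi/2$ times the area of that band. The relative excess mass criterion of Cai, Low and Ma (2014) is thus met as well.

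Let $e=\|\tilde f-f\|$. Let $e^*(t)$ be the supremum of the averages of $|\tilde f-f|$ over dyadic cubes containing $t$. Doob's inequality gives $\|e^*\|\le2e$.

**Theorem 2.** *There is a constant $C=C(k,d,\alpha)$ such that, for every pilot and every $f\in L_2$, with probability at least $1-\alpha$,*
$$H(t)\le C\xi^{-1}\{\tau(f,t)+e^*(t)+e\}\quad\text{for all }t\in(0,1)^d. \tag{9}$$
*Moreover, for $1\le q\le2$,*
$$E_f\|H\|_q\le C\xi^{-1}\big\{\|\tau(f,\cdot)\|_q+E_f\|\tilde f-f\|\big\}. \tag{10}$$

### 3.2 Adaptation to Smoothness

We now take the pilot to be a dyadic regression tree, as in Donoho (1997). For a finite partition $\mathcal T$ into dyadic cubes, let $S_{\mathcal T}$ be the space of functions that belong to $\mathcal P_{2k}$ on each cube. Let $\tilde f_{\mathcal T}$ be the projection estimator on $S_{\mathcal T}$ based on $Y'$. The *tree pilot* is the $\tilde f_{\mathcal T}$ that minimizes
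$$-\|\tilde f_{\mathcal T}\|^2+6\delta^2\dim S_{\mathcal T}.$$

Let $\lfloor\beta\rfloor$ be the largest integer less than $\beta$. The Hölder ball $\Lambda(\beta,M)$ consists of the functions whose derivatives up to order $\lfloor\beta\rfloor$ are bounded by $M$, and whose derivatives of that order are $(\beta-\lfloor\beta\rfloor)$-Hölder with constant $M$.

**Theorem 3.** *Fix $\alpha,\xi,\sigma$ and use the tree pilot. The following hold for both $CB$ and $\overline{CB}$.*

*(a) For all $0<\beta\le2k$ and $M>0$ there is a constant $C$, independent of $n$ and $\xi$, such that*
$$\sup_{f\in\Lambda(\beta,M)}w(CB,f)\le C\xi^{-1}n^{-\beta/(2\beta+d)}.$$

*(b) Let $d=1$. For every $f\in\mathcal F_k$ with $\nu((0,1))<\infty$,*
$$w(CB,f)=o\big(n^{-k/(2k+1)}\big).$$
*The bound $O(n^{-k/(2k+1)})$ holds uniformly over $\nu((0,1))\le V$, for each $V$.*

Part (b) gives $o(n^{-1/3})$ at every bounded monotone function and $o(n^{-2/5})$ at every Lipschitz convex function. Improvement at each fixed function is a familiar phenomenon in estimation (Brown, Low and Zhao, 1997). For intervals that are honest at every point, Cai, Low and Xia (2013) rule it out wherever $f^{(k)}>0$, for $k=1,2$. Under (2) it is compatible with coverage over the whole class.

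**Remark 1.** Take $d=1$ and $\xi=(\log n)^{-k/(2k+1)}$. Then $\overline{CB}$ has width $O((\log n/n)^{\beta/(2\beta+1)})$ on $\Lambda(\beta,M)$ for $k\le\beta\le2k$. With probability at least $1-\alpha$, uniformly over $\mathcal F_k$, its noncovered set and relative excess mass are at most $\xi\to0$. These are the three properties sought by Cai, Low and Ma (2014), with the shape replacing both of their input parameters.

## 4 Lower Bounds For The Width

### 4.1 Bounds At Each Function and Point

**Theorem 4.** *Let $d=1$. For every $k\ge1$ and $\eta>0$ there is a constant $c=c(k,\eta)>0$ with the following property. If a band satisfies (3) over $\mathcal F_k$, then for every $n$ and every $f\in\mathcal F_k$,*
$$E_f\,\mu\{t:U(t)-L(t)<c\,\tau(f,t)\}\le\gamma+\eta.$$

The theorem needs no regularity of $f$. The measure $\nu$ may be atomic, singular or zero. The term $\gamma$ cannot be avoided, since a band may be given width zero on any set of measure $\gamma$.

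The bound is attained at each bounded $f\in\mathcal F_k$. Indeed, the constant pilot $\tilde f=f$ in Theorems 1 and 2 gives a band that is honest over all of $\mathcal F_k$. Under $P_f$, with probability at least $1-\alpha$, its width is at most $2C\xi^{-1}\tau(f,t)$ at every $t$. More generally, (10) shows that a single band has average width $O(\|\tau(f,\cdot)\|_1)$ at all functions that its pilot estimates to that accuracy.

Combining Theorem 4 with (5) gives the following.

**Corollary 1.** *Let $d=1$, and let $f\in\mathcal F_k$ satisfy $\mu\{t:f^{(k)}(t)>0\}>\gamma$. Every sequence of bands satisfying (3) over $\mathcal F_k$ has*
$$\liminf_{n\to\infty} n^{2k/(4k+1)}\,w(CB,f)>0.$$

### 4.2 Bounds In Several Dimensions

**Theorem 5.** *Let $d\ge1$, and suppose that a band satisfies (3) over $\mathcal F_k$ with $\gamma<1$. The constants $c>0$ below do not depend on $n$ or on the band.*

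*(a) If $f\in C^k([0,1]^d)$ and $\partial_i^kf>0$ on $[0,1]^d$ for all $i$, then $w(CB,f)\ge c\,n^{-2k/(4k+d)}$.*

*(b) If $\beta\ge k$ and $M>0$, then $\sup_{f\in\mathcal F_k\cap\Lambda(\beta,M)}w(CB,f)\ge c\,n^{-\beta/(2\beta+d)}$.*

*For $k=2$, both statements remain true with $\mathcal F_2$ replaced by the convex functions, provided that in (a) the Hessian of $f$ is positive definite.*

Thus, when $\alpha+\xi<1$, Theorem 3(a) is rate optimal for $k\le\beta\le2k$, and no faster rate is possible for $\beta>2k$. Part (b) also shows that the estimation error cannot be dropped from (10).

## 5 Isotonic Regression On A Partial Order

Let $T$ be any partially ordered set with $n\ge2$ elements, and observe
$$y_t=f(t)+\sigma z_t,\qquad t\in T,\qquad z_t\overset{iid}{\sim}N(0,1).$$
In this section $\mu$ is the uniform distribution on $T$, $\epsilon=\sigma/\sqrt n$, and $\mathcal F$ is the class of order preserving functions. This includes multivariate isotonic regression with an arbitrary design of distinct points.

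For $g\in\mathcal F$ define the pseudometric
$$\rho_g(s,t)=\min\sum_i|g(t_i)-g(t_{i-1})|.$$
The minimum is over paths from $s$ to $t$ whose consecutive elements are comparable, and is infinite if there is no such path. Put
$$V_g(t,w)=\mu\{s:\rho_g(s,t)\le w\},\qquad \tau_g(t)=\min\{w>0:w^4V_g(t,w)\ge\epsilon^4\}.$$
On a chain $\rho_g(s,t)=|g(s)-g(t)|$, and $\tau_g$ is the analogue of (4) with $k=1$. For $r\ge0$ and $0<\lambda\le1$, define
$$W(f,r,\lambda)=\sup\big\{w:\ \mu\{\tau_g>w\}\ge\lambda\text{ for some }g\in\mathcal F\text{ with }\|g-f\|\le r\big\}.$$

The supremum over nearby functions matters. On the zigzag order $1\prec2\succ3\prec4\succ\cdots$, a constant $f$ has $\tau_f=\epsilon$. Raising the maximal elements by $\epsilon$ gives a function $g$ with $\tau_g$ of order $\epsilon n^{1/5}$.

**Theorem 6.** *The constants below do not depend on $T$ or $f$.*

*(a) For each $\eta>0$ there is $c=c(\eta)>0$ such that every band satisfying (3) over $\mathcal F$ obeys, for all $f\in\mathcal F$ and $0<\lambda\le1$,*
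$$E_f\,\mu\Big\{t:U(t)-L(t)\ge\frac{c\,W(f,\epsilon,\lambda)}{\log n}\Big\}\ge\lambda-\gamma-\eta.$$
*For $r\ge\epsilon$, the same inequality holds with $W(f,r,\lambda)$ in place of $W(f,\epsilon,\lambda)$, and with $E_f$ replaced by $E_g$ for some $g\in\mathcal F$ with $\|g-f\|\le r$.*

*(b) Let $0<\eta<\xi$. For every pilot $\tilde f$ there is a band of constant width, honest over $\mathcal F$, with the following property. For every $f\in\mathcal F$, with probability at least $1-\alpha$,*
$$U-L\le C(\alpha,\eta)\,\log n\,\big\{e+W(f,\epsilon+e,\xi-\eta)\big\},\qquad e=\|\tilde f-f\|.$$

Taking $\tilde f=f$ in (b) shows that $W(f,\epsilon,\lambda)$ is the smallest honest width at $f$, up to logarithmic factors. The upper bound uses $\lambda$ slightly below $\xi$, and the lower bound uses $\lambda$ slightly above $\xi+\alpha$. For a general pilot, the second statement in (a) shows that, in the same sense, the term $W$ in (b) cannot be improved uniformly over the functions within distance $\epsilon+e$ of $f$.

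## 6 Conclusion and Discussion

Once a small set of points may be missed, a qualitative assumption supports honest inference at rates usually associated with known smoothness. Monotonicity alone supports the rate of two derivatives, and convexity alone supports the rate of four, whenever the true function has those derivatives. In one dimension the cost of honesty is the local quantity (4).

The results have several limits. The noise is Gaussian with known level. The constants in (8) are conservative, and no numerical study is reported. The factor $\xi^{-1}$ is not claimed to be optimal as $\xi\to0$. The band of Theorem 6 comes from a minimax argument, and we give no efficient algorithm for it. Whether the logarithms in that theorem can be removed is open, as is a function-by-function lower bound for multivariate convex regression.

## 7 Proofs

### 7.1 Proof of Upper Bounds

#### 7.1.1 Proof of Lemma 1

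By scaling we may take $I=[0,1]^d$. First let $d=1$, and put $\phi_s(x)=(x-s)_+^{k-1}/(k-1)!$. Rodrigues' formula and integration by parts give
$$\langle\phi_s,\ell\rangle=\sqrt{2k+1}\,s^k(1-s)^k/k!.$$

The normalized Legendre polynomial of degree $j$ is bounded by $\sqrt{2j+1}$. Hence $\|\Pi g\|_1\le\|\Pi g\|\le k\|g\|_1$ for every $g$. The function $\phi_s$ is at $L_1$ distance $(1-s)^k/k!$ from zero, and at distance $s^k/k!$ from the polynomial $(x-s)^{k-1}/(k-1)!$. Since $\min(s,1-s)\le2s(1-s)$,
$$\|\phi_s-\Pi\phi_s\|_1\le(k+1)\min(s,1-s)^k/k!\le c_k\langle\phi_s,\ell\rangle.$$

If $\nu$ is finite, then $f$ is an element of $\mathcal P_k$ plus $\int\phi_s\,d\nu(s)$. Integrating the last display gives
$$\|f-\Pi f\|_1\le c_k\langle f,\ell\rangle. \tag{11}$$
For general $f\in\mathcal F_k$, apply (11) to $f(a+(1-2a)x)$, which converges to $f$ in $L_2$ as $a\downarrow0$.

For $d>1$, let $\Pi_i$ act on the $i$th variable. Then
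$$f-\Pi f=\sum_i\Pi_1\cdots\Pi_{i-1}(f-\Pi_if).$$
Applying (11) on lines gives $\|f-\Pi f\|_1\le k^{d-1}c_k\sum_i\langle f,\ell(x_i)\rangle$. The functions $\ell(x_i)$ are orthonormal and orthogonal to $\mathcal P_k$, so
$$\|\Pi^+(f-p)\|^2=\|\Pi f-p\|^2+\sum_i\langle f,\ell(x_i)\rangle^2.$$
The lemma follows from $\|f-p\|_1\le\|\Pi f-p\|+\|f-\Pi f\|_1$ and the Cauchy–Schwarz inequality. ∎

#### 7.1.2 Proof of Theorem 1

Condition on $Y'$. The vectors $\hat\theta_I$ are independent and normal, with covariance $\delta^2$ times the identity. Their means $\theta_I$ satisfy $|\theta_I|=\|\Pi_I^+(f-p)\|$. Thus $\hat Q(r)$ has mean
$$Q(r)=\sum_I\frac{|\theta_I|^2}{\tau_I^2+r^2}.$$
Using $\delta^4=\tau_I^4|I|$ and $\tau_I\ge\delta$, we get
$$\operatorname{Var}\hat Q(r)=\sum_I\frac{2D\delta^4+4\delta^2|\theta_I|^2}{(\tau_I^2+r^2)^2}\le2D\int\frac{\hat\tau^4}{(\hat\tau^2+r^2)^2}+\frac{4\delta^2\,Q(r)}{\delta^2+r^2}. \tag{12}$$

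The function $Q$ is continuous and decreases to zero. If $Q(0)\le2K$, then $Q(\hat r)\le2K$. Otherwise choose $r_*$ with $Q(r_*)=2K$. The event $Q(\hat r)>2K$ implies $\hat r<r_*$, and hence $\hat Q(r_*)\le K$. By Chebyshev's inequality and (12), this has probability at most $(2D+8K)/K^2\le\alpha$.

On the event $Q(\hat r)\le2K$, apply (6) with $w^2=\hat\tau^2+\hat r^2$ to obtain both inequalities of the theorem. Honesty follows from Markov's inequality. ∎

#### 7.1.3 Proof of Theorem 2

1°. We first show that
$$\hat\tau(t)\le C\{\tau(f,t)+e^*(t)\}. \tag{13}$$
If $\mathcal I$ consists of the unit cube, then $\hat\tau=\delta\le\sqrt2\,\tau(f,t)$.

Otherwise let $J$ be the parent of the cube of $\mathcal I$ that contains $t$. Then $\hat\tau(t)=2^{d/4}\tau_J$, and $J$ violates (7). Fix $h\in(0,1]$. If the side of $J$ exceeds $h$, then $\tau_J\le\delta h^{-d/4}$. If not, then $J\subset B(t,h)$ up to a null set. Since $\Pi_J^+-\Pi_J$ annihilates $\mathcal P_k$ and $|\ell|\le\sqrt{2k+1}$,
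$$\tau_J<|J|^{-1/2}\|(\Pi_J^+-\Pi_J)\tilde f\|\le\Delta(f,B(t,h))+\sqrt{d(2k+1)}\,e^*(t).$$
Taking the infimum over $h$ proves (13).

2°. We next bound $\hat r$, conditionally on $Y'$. Write
$$\Pi_I^+(f-p)=\Pi_I^+(f-\tilde f)+(\Pi_I^+-\Pi_I)\tilde f.$$
By (7), $Q(r)\le4$ for all $r\ge e$.

Fix $r\ge e$. Let $X_I$ be the centered summands of $\hat Q(r)$, listed in order of decreasing $\tau_I$, and let $S_m$ be their partial sums. For $r'\ge r$,
$$\hat Q(r')-Q(r')=\sum_I\frac{\tau_I^2+r^2}{\tau_I^2+r'^2}\,X_I.$$
The coefficients lie in $[0,1]$ and are nonincreasing along the list. By summation by parts, the sum is at most $\max_m|S_m|$. Since $K\ge20$, we have $\hat r\le r$ whenever $\max_m|S_m|\le K/2$. Kolmogorov's inequality and (12) give
$$P_f(\hat r>r\mid Y')\le\frac{8D}{K^2}\int\frac{\hat\tau^4}{(\hat\tau^2+r^2)^2}+\frac{64\,\delta^2}{K^2(\delta^2+r^2)},\qquad r\ge e.$$

At $r=e$ the right side is at most $\alpha$. Together with (13), this proves (9). Integrating over $r$ gives $E_f(\hat r\mid Y')\le e+C\int\hat\tau$. Now (10) follows from (13) and $\|e^*\|\le2e$. ∎

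#### 7.1.4 Proof of (5) and Theorem 3

1°. Let $d=1$ and $f\in\mathcal F_k$. The function $f^{(k-1)}$ is nondecreasing, and hence differentiable at almost every $t$. At such a point, integration gives
$$f(x)=p_t(x)+f^{(k)}(t)(x-t)^k/k!+o(|x-t|^k),\qquad p_t\in\mathcal P_k. \tag{14}$$
The uniform distance from $x^k$ to $\mathcal P_k$ on $[-1,1]$ is $2^{1-k}$. Thus $\Delta(f,B(t,h))=(a+o(1))h^k$ as $h\to0$, where $a=2^{1-k}f^{(k)}(t)/k!$. Since $\Delta(f,B(t,h))$ is nondecreasing in $h$, balancing the two terms in (4) proves (5).

We shall also use the consequence of Taylor's formula that
$$\Delta(f,B(t,h))\le h^{k-1}\nu(B(t,h)). \tag{15}$$

2°. We use Theorem 2 of Birgé and Massart (2001), with all weights equal to one. It concerns a Gaussian model with noise level $\delta$ and countably many linear spaces $S_m$, of dimensions $D_m\ge1$, with $\Sigma=\sum_me^{-D_m}<\infty$. For the penalty $6\delta^2D_m$, it states that the penalized projection estimator exists almost surely. Its squared risk is at most a universal constant times
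$$\inf_m\{\operatorname{dist}^2(f,S_m)+\delta^2D_m\}+\delta^2\Sigma.$$

There are at most $4^m$ dyadic partitions with $m$ cubes, and each has $\dim S_{\mathcal T}\ge2m$. So $\Sigma$ is bounded, and the tree pilot satisfies
$$E_f\|\tilde f-f\|^2\le C\inf_{\mathcal T}\{\operatorname{dist}^2(f,S_{\mathcal T})+\epsilon^2\#\mathcal T\}. \tag{16}$$

3°. Let $f\in\Lambda(\beta,M)$ with $\beta\le2k$. A regular partition in (16) gives $E_f\|\tilde f-f\|\le Cn^{-\beta/(2\beta+d)}$. With $b=\min(\beta,k)$ we have $\Delta(f,B(t,h))\le Ch^b$. Therefore $\tau(f,t)\le Cn^{-2b/(4b+d)}$. Since $2b\ge\beta$, part (a) follows from (10) with $q=2$.

4°. Let $d=1$ and $\nu((0,1))\le V$. The maximal function $\nu^*(t)=\sup_h\nu(B(t,h))/h$ satisfies $\mu\{\nu^*>x\}\le CV/x$. By (15),
$$\tau(f,t)\le\epsilon+\epsilon^{4k/(4k+1)}\nu^*(t)^{1/(4k+1)}.$$
Hence $\|\tau(f,\cdot)\|=O(n^{-2k/(4k+1)})$, uniformly for fixed $V$.

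To bound (16), we split intervals recursively, as in Birman and Solomjak (1967). A dyadic interval $J$ is split whenever the $L_2(J)$ distance from $f$ to $\mathcal P_{2k}$ exceeds $\epsilon$. Let $n_j$ be the number of split intervals of length $2^{-j}$, with $n_j=0$ for $j<0$. The right side of (16) is then at most $C\epsilon^2(1+\sum_jn_j)$.

By (15), the interior of a split interval $J$ has $\nu$-measure greater than $\epsilon|J|^{1/2-k}$. Choose $j_0$ with $2^{j_0}\le\epsilon^{-2/(2k+1)}<2^{j_0+1}$. Then
$$2^{-j_0}n_{j_0+i}\le\min\{2^i,\ CV2^{-i(k-1/2)}\}.$$
The right side is summable over $i\in\mathbb Z$. This proves the uniform bound in (b).

Now fix $f$ and $i$, and let $j=j_0+i$. The space $\mathcal P_{2k}$ contains all polynomials of degree $k$. By (14), for almost every $t$ the distance on the interval of length $2^{-j}$ containing $t$ is $o(2^{-j(k+1/2)})=o(\epsilon)$. Hence $2^{-j}n_j\to0$. Dominated convergence over $i$ gives $\sum_jn_j=o(2^{j_0})$. Thus $E_f\|\tilde f-f\|=o(n^{-k/(2k+1)})$, and (10) completes the proof. ∎

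### 7.2 Proof of Lower Bounds

The following lemma applies both in (1) and in the model of Section 5.

**Lemma 2.** *Let $0<\eta\le1/2$, and suppose that a band satisfies (3) over $\mathcal F$. Suppose that $f_u=\bar f+\sum_{j=1}^mu_jg_j\in\mathcal F$ for all $u\in[-1,1]^m$. Put*
$$G(t)=\max_j|g_j(t)|,\qquad Z=\mu\{t:U(t)-L(t)<\eta G(t)\}.$$

*(a) If $\max_j\|g_j\|\le\eta\epsilon$, then the average of $E_{f_u}Z$ over $u$ is at most $\gamma+\eta$.*

*(b) If $\sum_{i,j}\langle g_i,g_j\rangle^2\le\eta^4\epsilon^4$ and $\|f-\bar f\|\le\eta\epsilon$, then $E_fZ\le\gamma+2\eta$.*

*Proof.* The total variation distance between $P_g$ and $P_{g'}$ is at most $\|g-g'\|/(2\epsilon)$.

Let $u$ be uniform on $[-1,1]^m$. Fix $t$ with $G(t)>0$, and let $j$ attain the maximum in $G(t)$. Consider the event that $[L(t),U(t)]$ is shorter than $\eta G(t)$ and contains $f_u(t)$. Generating the data from $f_u-u_jg_j$ instead of $f_u$ changes its probability by at most $\eta/2$. After this change, given the band and the other coordinates of $u$, the value $f_u(t)$ is uniform on an interval of length $2G(t)$. The event then has probability at most $\eta/2$. Integrating over $t$ and using (3) proves (a).

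For (b), note that the hypothesis of (a) holds. Let $\Gamma$ be the matrix with entries $\langle g_i,g_j\rangle/\epsilon^2$, and let $s_i$ be its eigenvalues. Let $P_*$ be the mixture of the $P_{f_u}$, let $u'$ be an independent copy of $u$, and let $z,z'$ be independent standard normal vectors. Using $Ee^{\langle u,x\rangle}\le Ee^{\langle z,x\rangle}$ twice,
$$1+\chi^2(P_*,P_{\bar f})=Ee^{u^{\mathsf T}\Gamma u'}\le Ee^{z^{\mathsf T}\Gamma z'}=\prod_i(1-s_i^2)^{-1/2}\le e^{\eta^4}.$$
The total variation distance between $P_*$ and $P_f$ is therefore at most $\eta^2+\eta/2\le\eta$. Since $0\le Z\le1$, part (b) follows from (a). ∎

#### 7.2.1 Proof of Theorem 4

It suffices to prove the bound $\gamma+4\eta$ for $\eta\le1/2$. We construct perturbations of height comparable to $\tau(f,t)$ at most points $t$.

1°. *Cells.* For $t\in(0,1)$ let
$$h(t)=\sup\{h\le\min(t,1-t):\Delta(f,B(t,h))\le\epsilon h^{-1/4}\},$$
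and put $h(t)=0$ elsewhere. Since $f$ is locally bounded, $h>0$ on $(0,1)$. Also $\tau(f,t)\le\epsilon h(t)^{-1/4}$. The inclusion $B(s,h-|s-t|)\subset B(t,h)$ shows that $h(\cdot)$ is 1-Lipschitz on $\mathbb R$.

Let $r$ range over $2^{-1},2^{-2},\dots$. The cells of level $r$ are the intervals $J=[ir,(i+1)r)$, $i\in\mathbb Z$. Put $J^*=((i-2)r,(i+3)r)$. Call $J$ *marked* if it contains a point $s$ with $h(s)\le r$. Call it *active* if it contains a point $s$ with $r/2<h(s)\le r$.

If $J$ is marked and $J^*\subset(0,1)$, then $\Delta(f,B(s,2r))>\epsilon(2r)^{-1/4}$. By (15),
$$\nu(J^*)\ge m_r:=\epsilon(2r)^{3/4-k}. \tag{17}$$

By the Lipschitz property, an active cell of level $r$ contains an interval of length $r/4$ on which $r/4<h\le5r/4$. A given point satisfies these inequalities for at most three levels. Hence
$$\sum_{J\text{ active}}|J|\le12. \tag{18}$$

2°. *Most active cells have marked neighbors.* Fix an integer $R>6k$. Call an active cell *good* if, on each side, at least $6k$ of the $R$ nearest cells of its level are marked.

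Suppose an active cell of level $r$ fails this condition on the right. Then at least $R-6k$ of its $R$ right neighbors are unmarked, and on those cells $r<h\le(R+2)r$. Each unmarked cell is counted in this way by at most $6k$ failing cells. Indeed, all of these are marked, and all but the leftmost lie among the $R$ right neighbors of the leftmost. The total length of the cells of level $r$ that fail on the right is therefore at most
$$\frac{6k}{R-6k}\,\mu\{r<h\le(R+2)r\}.$$
Summing over levels and both sides, the active cells that are not good have total length at most
$$\frac{12k\,(1+\log_2(R+2))}{R-6k}.$$
Choose $R=R(k,\eta)$ so that this is at most $\eta$.

Retain only the good cells of levels $r\ge r_0$, where $\mu\{t\in(0,1):h(t)\le r_0\}\le\eta$. There are finitely many retained cells. Outside a set of measure $2\eta$, every $t\in(0,1)$ lies in a retained cell whose level satisfies $r/2<h(t)\le r$.

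3°. *Allocation of the measure $\nu$.* For a retained cell $J$ of level $r$, let $J_0$ be the sixth marked cell to its left. For $1\le i\le k$, let $J_i$ be the $(6i)$th marked cell to its right. The intervals $J_0^*,J,J_1^*,\dots,J_k^*$ occur in this order and are at mutual distance at least $r$. They all lie in an interval of length $(2R+5)r$.

If $J_i^*\not\subset(0,1)$, let $\pi_{J,i}$ be a point mass at a point of $J_i^*\setminus(0,1)$. For the remaining pairs $(J,i)$, we choose probability measures $\pi_{J,i}$ on $J_i^*$ such that
$$\sum_{(J,i)}\theta\,m_{|J|}\,\pi_{J,i}\le\nu, \tag{19}$$
where $\theta=\theta(k,R)>0$.

To do so, process the pairs in order of decreasing $|J|$. When a pair of level $r$ is reached, its interval meets the intervals of at most $N=N(k,R)\ge1$ pairs at each level $r'\ge r$. Since $k\ge1$, we have $\sum_{r'\ge r}m_{r'}\le7m_r$. So at most $7N\theta m_r$ of the mass of $\nu$ on that interval has been used. Take $\theta=1/(8N)$. By (17), at least $m_r/8\ge\theta m_r$ remains, and we take $\pi_{J,i}$ proportional to the remaining measure on $J_i^*$. This gives (19).

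4°. *Perturbations.* For knots $s_0<\dots<s_k$, consider the B-spline
$$b(x\mid s)=\sum_{i=0}^k\frac{(s_i-x)_+^{k-1}}{\prod_{l\ne i}(s_i-s_l)}.$$
It vanishes outside $[s_0,s_k]$, is positive on $(s_0,s_k)$, and is at most $1/(s_k-s_0)$ (de Boor, 2001, Chapter IX). For a retained cell $J$ of level $r$, define
$$g_J(x)=\kappa\,\epsilon\,r^{3/4}\int b(x\mid s)\prod_{i=0}^k\pi_{J,i}(ds_i).$$

The knots are at mutual distance at least $r$. The total variation measure of $g_J^{(k)}$ is therefore at most $\kappa(k-1)!\,\epsilon r^{3/4-k}\sum_i\pi_{J,i}$. By (19), if $\kappa$ is small in terms of $k$ and $R$, then $f+\sum_Ju_Jg_J\in\mathcal F_k$ whenever all $|u_J|\le1$.

Moreover, $0\le g_J\le\kappa\epsilon r^{-1/4}$. By scaling, positivity of the B-spline and compactness, there is $c'=c'(k,R)>0$ such that
$$g_J\ge c'\kappa\,\epsilon\,r^{-1/4}\quad\text{on }J. \tag{20}$$

If $J$ and $J'$ have levels $r\ge r'$, then
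$$\langle g_J,g_{J'}\rangle^2\le(2R+5)^2\kappa^4\epsilon^4\,r'\,(r'/r)^{1/2}.$$
For fixed $J'$, this inner product is nonzero for at most $C(R)$ cells $J$ at each level $r\ge r'$. Summing the geometric series and using (18),
$$\sum_{J,J'}\langle g_J,g_{J'}\rangle^2\le C'(R)\,\kappa^4\epsilon^4.$$
This is at most $\eta^4\epsilon^4$ for a suitable $\kappa=\kappa(k,\eta)$.

By step 2° and (20), we have $G(t)\ge2^{-1/4}c'\kappa\,\tau(f,t)$ outside a set of measure $2\eta$. Lemma 2(b) with $\bar f=f$ completes the proof. ∎

#### 7.2.2 Proof of Theorem 5

Let $\eta=(1-\gamma)/4$. Choose a smooth function $\psi$ with compact support in $(0,1)^d$ and $0\le\psi\le1$, such that $\psi=1$ on a set of measure at least $1-\eta$. Divide the unit cube into $m^d$ cubes with lower corners $x_j$, and put
$$g_j(x)=\kappa m^{-b}\psi(m(x-x_j)).$$
Then $G=\kappa m^{-b}$ on a set of measure at least $1-\eta$. If $b\ge k$, the $k$th order derivatives of $\sum_ju_jg_j$ are bounded by $C\kappa$.

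For (a), take $\bar f=f$, $b=k$ and $m=\lceil n^{2/(4k+d)}\rceil$. The supports are disjoint, and $\sum_j\|g_j\|^4\le\kappa^4n^{-2}$. For small $\kappa$ the shape is preserved and Lemma 2(b) applies.

For (b), take $b=\beta$, $m=\lceil n^{1/(2\beta+d)}\rceil$ and $\bar f=a\sum_ix_i^k$, with $a>0$ so small that $\bar f\in\Lambda(\beta,M/2)$. Then $\|g_j\|^2\le\kappa^2/n$. For small $\kappa$ all $f_u$ lie in $\mathcal F_k\cap\Lambda(\beta,M)$, and Lemma 2(a) applies.

In both cases the width is at least $\eta\kappa m^{-b}$ on a set of expected measure at least $1-\gamma-3\eta=\eta$. In (b) this holds under some $f_u$. When $k=2$ and the Hessian of $\bar f$ is positive definite, all $f_u$ are convex for small $\kappa$. ∎

### 7.3 Proof of Theorem 6

Note that $\tau_g(t)>w$ if and only if $w^4V_g(t,w)<\epsilon^4$. Also $W\ge\epsilon$.

For $f,g\in\mathcal F$ and $\kappa\ge1$, the function $g'=f+(g-f)/\kappa$ lies in $\mathcal F$ and satisfies $\rho_{g'}\ge\rho_g/\kappa$. Hence $\tau_{g'}\ge\tau_g/\kappa$, and
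$$W(f,\kappa r,\lambda)\le\kappa\,W(f,r,\lambda). \tag{21}$$

#### 7.3.1 The Lower Bound

Let $\eta\le1/2$. Suppose that $g\in\mathcal F$ and $w>0$ are such that $T_1=\{\tau_g>w\}$ has measure at least $\lambda$. All balls below are closed $\rho_g$-balls. Put
$$m=\lfloor\log n/\log(1+\eta)\rfloor+1,\qquad b=w/m.$$

We use the ball growing argument of Awerbuch (1985). Start with $S=T_1$ and choose $t\in S$. Since $(1+\eta)^m>n$, there is an integer $0\le i<m$ such that the ball of radius $(i+1)b$ about $t$ contains at most $1+\eta$ times as many points of $S$ as the ball of radius $ib$. Call the points of $S$ in the smaller ball a *core*. Delete from $S$ the points in the larger ball, and repeat until $S$ is empty.

The cores have total measure at least $\lambda-\eta$ and are at mutual distance greater than $b$. For each core $C$, put
$$g_C(s)=\eta\,(b/2-\rho_g(s,C))_+.$$
These functions have disjoint supports. Each support lies in a ball of radius $w$ about a point of $T_1$, so it has measure less than $\epsilon^4/w^4$. Hence $\sum_C\|g_C\|^4\le\eta^4\epsilon^4$.

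If all $|u_C|\le1$, then $\sum_Cu_Cg_C$ is 1-Lipschitz for $\rho_g$. Since $\rho_g(s,t)\le g(t)-g(s)$ for $s\preceq t$, it follows that $g+\sum_Cu_Cg_C\in\mathcal F$. Lemma 2(b) now shows that, for every $f'$ with $\|f'-g\|\le\eta\epsilon$,
$$E_{f'}\,\mu\{U-L\ge\eta^2w/(2m)\}\ge\lambda-\gamma-3\eta.$$

For the first statement of (a), take $f'=f$ and $w=W(f,\eta\epsilon,\lambda)/2$. By (21), $w\ge\eta W(f,\epsilon,\lambda)/2$. For the second, take $f'=g$ and $w=W(f,r,\lambda)/2$. Replacing $\eta$ by $\eta/3$ proves (a). ∎

#### 7.3.2 The Upper Bound

We select a linear and a quadratic test statistic by a minimax argument, in the spirit of Juditsky and Nemirovski (2020). Split the data into $Y'$ and $Y''$ as in Section 2.3, and condition on $Y'$. Round the values of $\tilde f$ to multiples of $\epsilon$, so that all choices below are measurable. After rounding, $\|\tilde f-f\|\le e+\epsilon$. In this proof $K=50\alpha^{-1}\sqrt{\log_2n}$.

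1°. *The band.* For $w>0$ let
$$\mathcal A_w=\{g\in\mathcal F:\mu\{|g-\tilde f|>w\}>\xi\}.$$
For $r\ge\epsilon$, let $\mathcal C_r$ be the set of pairs $(a,S)$, with $a\in L_2(\mu)$ and $S$ a positive semidefinite operator on $L_2(\mu)$, such that
$$\|a\|\le r^{-1},\qquad\|S\|_{\rm op}\le r^{-2},\qquad\|S\|_{\rm HS}\le\epsilon^{-2}.$$
This set is compact and convex. Say that $(a,S)$ *certifies* $w$ if
$$\langle a,u\rangle+\langle u,Su\rangle\ge4K\quad\text{for all }u=g-\tilde f,\ g\in\mathcal A_w. \tag{22}$$

For $j\ge0$ put $r_j=2^j\epsilon$. Let $w_j$ be the smallest of the numbers $\epsilon,2\epsilon,4\epsilon,\dots$ certified by some pair in $\mathcal C_{r_j}$, and fix such a pair. Omit $j$ if there is none. With $X=Y''-\tilde f$, accept $j$ if
$$\langle a,X\rangle\le K\qquad\text{and}\qquad\langle X,SX\rangle-\delta^2\operatorname{tr}S\le K.$$
The band is $\tilde f\pm\hat w$, where $\hat w$ is the smallest $w_j$ among the accepted $j$, and $\hat w=\infty$ if none is accepted.

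2°. *Coverage.* Put $u=f-\tilde f$ and $q=\langle u,Su\rangle$. The two statistics have means $\langle a,u\rangle$ and $q$. With $v_j=\min(1,n16^{-j})$, their variances are at most
$$2\cdot4^{-j}\qquad\text{and}\qquad8v_j+8\cdot4^{-j}q.$$
If $f\in\mathcal A_{w_j}$, then by (22) one of the means is at least $2K$. Chebyshev's inequality shows that $j$ is then accepted with probability at most $8v_j/K^2+16\cdot4^{-j}/K$. Since $\sum_jv_j\le\frac14\log_2n+3$, these bounds sum to less than $\alpha$. This proves (2).

3°. *Width.* Let $j$ be the smallest index with $r:=r_j\ge e+\epsilon$. Both means are then at most one, so $j$ is accepted with probability at least $1-18/(K-1)^2\ge1-\alpha$, provided it is not omitted. Put
$$b=6K\{W(f,r,\xi-\eta)+r\},\qquad w=(9+2\sqrt K)\,b/\eta.$$
We show that some pair in $\mathcal C_r$ certifies $w$. Then $j$ is not omitted and $w_j\le2w$. The stated bound follows from (21), $r\le2(e+\epsilon)$, $W\ge\epsilon$ and $K^{3/2}\le C(\alpha)\log n$.

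By compactness of $\mathcal C_r$, it is enough to obtain (22) on each finite subset of $\mathcal A_w$. The left side of (22) is linear in $(a,S)$. By the minimax theorem it therefore suffices to prove the following. For every random function $F$ with finitely many values in $\mathcal A_w$, some pair in $\mathcal C_r$ satisfies
$$E\{\langle a,u\rangle+\langle u,Su\rangle\}\ge4K,\qquad u=F-\tilde f. \tag{23}$$

Let $g=EF$, which lies in $\mathcal F$. If $\|g-\tilde f\|\ge4Kr$, take $S=0$ and take $a$ of norm $1/r$ in the direction of $g-\tilde f$. Then (23) holds.

Otherwise $\|g-f\|\le5Kr$. By (21), $b>W(f,5Kr,\xi-\eta)$. Thus the complement of $T_0=\{\tau_g\le b\}$ has measure less than $\xi-\eta$.

Choose a maximal subset of $T_0$ with mutual $\rho_g$-distances greater than $2b$. The balls of radius $b$ about its points are disjoint, and each has measure at least $\epsilon^4/b^4$. Hence $T_0$ can be partitioned into at most $b^4/\epsilon^4$ sets of $\rho_g$-diameter at most $4b$. Let $\Psi$ be the orthogonal projection onto the functions that are constant on these sets and vanish outside $T_0$. Since $b\ge r$, the pair $(0,\Psi/b^2)$ belongs to $\mathcal C_r$.

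For $s\preceq t$, monotonicity gives $E|F(t)-F(s)|=g(t)-g(s)$. Summing along paths,
$$E|F(t)-F(s)|\le\rho_g(s,t)\quad\text{for all }s,t\in T.$$
It follows that $E\int_{T_0}|F-\Psi F|\le4b$. By Jensen's inequality, also $\int_{T_0}|g-\Psi g|\le4b$. Finally,
$$\int_{T_0}|(g-\tilde f)-\Psi(g-\tilde f)|\le\|g-\tilde f\|\le b.$$
These three bounds give $E\int_{T_0}|u-\Psi u|\le9b$.

On the other hand, $F\in\mathcal A_w$ implies $\int_{T_0}|u|\ge\eta w$. Therefore
$$E\|\Psi u\|\ge E\|\Psi u\|_1\ge\eta w-9b=2\sqrt K\,b.$$
So $E\langle u,\Psi u\rangle/b^2\ge4K$, which is (23). ∎
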